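# Optimal left truncation for hazard rate estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** For left truncated and right censored (LTRC) data, the sharp constant of the minimax mean integrated squared error (MISE) of hazard rate estimation depends on the sampling mechanism. This paper finds the smallest constant that any LTRC mechanism can produce from $n$ enrolled subjects. Follow-up is free, and the hazard lies in a shrinking Sobolev neighborhood of a bounded, positive and Lipschitz anchor. Let $H$ be the cumulative hazard over the interval of estimation. The factor $e^H-1$ of an untruncated cohort cannot be reduced if $H\le\ln 2$. Otherwise it can be reduced to $(1+H-\ln 2)^2$ and no further. The lower bound covers sequential recruitment and intervals of length up to $n^\gamma$, $\gamma<1$. For a smooth anchor it is attained by a data-driven design and estimator, whereas on a fixed interval no nonsequential design guarantees any reduction without knowledge of the anchor. For identically distributed sampling the best constant has an explicit extra factor, and estimation breaks down at interval length $\ln(n)/\rho$, where $\rho$ is the radius of the neighborhood.

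**Keywords** Adaptation · Coefficient of difficulty · Minimal repair · MISE · Sequential design · Sharp minimax · Survival analysis

## 1 Introduction

Let $X^*$ be a lifetime with hazard rate $h$ and survivor function $G_h(x)=\exp(-\int_0^xh)$. The aim is to estimate $h$ on $\mathcal I:=[a,a+b]$ from $n$ LTRC observations. Efromovich and Chu (2018) solved this problem for a fixed interval, a fixed mechanism with independent continuous truncating and censoring variables, and $\alpha$-smooth perturbations of an anchor $h_0$. Their sharp minimax MISE is proportional to $(d/n)^{2\alpha/(2\alpha+1)}$, where the coefficient of difficulty $d$ is given by

$$bd=\int_{\mathcal I}\frac{h_0(x)}{g_0(x)}\,dx. \tag{1}$$

Here $g_0(x)$, assumed bounded away from zero, is the probability that an observed subject is at risk at age $x$. For an uncensored cohort enrolled at age $a$, the integral equals $e^H-1$ with $H:=\int_{\mathcal I}h_0$; see also Efromovich (2016). Its exponential growth is the reason why the interval of estimation has to be kept short.

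In the minimax game of Efromovich and Chu the mechanism is chosen by a dealer, but the choice is not optimized. How far can (1) be reduced, and how long can the interval be, under the best choice?

Let us recall related work. Efromovich (2004) compared biased and direct samples through the sharp constant of density estimation. Efromovich (2007) studied sequential design for sharp minimax regression, and Jewell et al. (2006) optimized monitoring times for functionals of current status data. The closest work on truncation appears to be Hartman (2024). He optimizes the proportion of prevalent patients for the variance of the Kaplan–Meier estimator, with the entry and survival laws specified in advance. We know of no minimax bound that is uniform over LTRC mechanisms. The problem differs from regression design because a subject is informative over a random range of ages, whose law depends on the estimand.

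For shrinking neighborhoods of an anchor that is Lipschitz and bounded away from zero and infinity, the optimal replacement for (1) turns out to be

$$D(H):=\begin{cases}e^H-1,&H\le\ln 2,\\ (1+H-\ln 2)^2,&H>\ln 2.\end{cases} \tag{2}$$

Thus delayed entry helps exactly when the interval extends beyond the median lifetime of those alive at age $a$. It then turns exponential growth into quadratic growth.

Minimizing (1) suggests (2) but does not prove it. Formula (1) does not apply to mechanisms that depend on $n$ or on the data, and on long intervals it gives the wrong minimax risk even for identically distributed observations. There a small change of the hazard tilts the law of the observed entry ages exponentially. We find the exact price of this tilt, and the length of the interval at which it makes estimation impossible.

Section 2 describes the sampling schemes. Section 3 presents the asymptotic theory: Theorems 1–4 give lower bounds that are attained by a dealer, and Theorems 5 and 6 concern the statistician who does not know the anchor. Section 4 gives numerical examples, and Section 5 contains the proofs.

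## 2 The LTRC model

A *mechanism* is a law $\mu$ of a pair $(T^*,Z^*)$ of nonnegative truncating and censoring variables. They may be dependent and may have atoms, and $Z^*$ may be infinite. Hidden triplets $(T^*,X^*,Z^*)$, with $X^*$ independent of $(T^*,Z^*)$, are drawn until $T^*\le\min(X^*,Z^*)$. This event is assumed to have positive probability. The subject is then enrolled, and

$$(T,Y,\Delta):=(T^*,\min(X^*,Z^*),I(X^*\le Z^*))$$

is observed. Rejected triplets leave no record.

A *scheme* enrolls $n$ subjects. The mechanism $\mu_l$ for the $l$th subject may be any measurable function of the earlier observations and of an independent randomizer. The scheme is *nonsequential* if $\mu_1,\dots,\mu_n$ are nonrandom. It is *classical* if, in addition, they coincide. All schemes may depend on $n$.

Designs with parallel follow-up and interim withdrawals can be reproduced by following every subject to the end and disregarding the surplus. Hence lower bounds for all schemes apply to them too.

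The size of the risk set is $R(x):=\sum_lI(T_l<x\le Y_l)$.

## 3 Asymptotic theory

The integer $\alpha\ge1$ and the numbers $a\ge0$, $Q>0$ are fixed. The length $b$, the radius $\rho$ and the anchor $h_0$ may depend on $n$. Write $G_0:=G_{h_0}$. Throughout we assume that $G_0(a)>0$ and that, for a constant $c_0\in(0,1)$ and all large $n$,

$$b\ge c_0,\qquad (\ln n)^{-1/c_0}\le\rho\le c_0/2,\qquad c_0\le h_0\le 1/c_0\ \text{ and }\ |h_0'|\le1/c_0\ \text{ on }\mathcal I. \tag{3}$$

Let $\varphi_0=b^{-1/2}$ and $\varphi_j(x)=(2/b)^{1/2}\cos(\pi j(x-a)/b)$ be the cosine basis of $L_2(\mathcal I)$. The local Sobolev class is

$$\mathcal S:=\Big\{h_0+q:\ q=0\text{ off }\mathcal I,\ \ |q|\le\rho,\ \ \sum_j(\pi j/b)^{2\alpha}\langle q,\varphi_j\rangle^2\le bQ\Big\}.$$

For $\rho=1/\ln n$ it is the class of Efromovich and Chu (2018). The minimax risk of a scheme is

$$\mathcal R:=\inf_{\check h}\sup_{h\in\mathcal S}\mathbb E_h\int_{\mathcal I}(\check h-h)^2,$$

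where the infimum is over dealer estimators, which know the scheme and the class. Set

$$\Psi(V):=[(2\alpha+1)bQ]^{1/(2\alpha+1)}\Big[\frac{\alpha V}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}.$$

In this notation the result of Efromovich and Chu is $\mathcal R=\Psi(bd/n)(1+o(1))$.

Finally, put $u(x):=\int_a^xh_0$, $s:=(H-\ln2)_+$ and $\epsilon_n:=1/\ln n$. Note that $D(H)=(1+s)(s-1+e^{H-s})\asymp b^2$. The letters $c$ and $C$ denote generic positive constants that do not depend on $n$ or $h$.

### 3.1 Sharp lower bounds

We begin with a dealer who may use any scheme.

**Theorem 1** *Let $\rho\to0$ and $b\le n^\gamma$ for some $\gamma<1$. Then*

$$\inf_{\text{all schemes}}\mathcal R=\Psi(D(H)/n)(1+o(1)).$$

Now restrict the dealer to classical schemes. For $0\le\sigma\le s$ introduce the mechanism

$$\mathbb P(T^*\le x)=\min(1,e^{u(x)-\sigma})\,I(x\ge a),\qquad Z^*=a+b. \tag{4}$$

**Theorem 2** *Let $\rho\to0$ and $\rho b\le\gamma\ln n$ for some $\gamma<1$. Set*

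$$K:=H^{-2}\int_{\mathcal I}\int_{\mathcal I}h_0(x)h_0(y)\cosh(\rho(x-y))\,dx\,dy.$$

*Then*

$$\inf_{\text{classical schemes}}\mathcal R=\Psi(KD(H)/n)(1+o(1)),$$

*and mechanism (4) with $\sigma=s$ attains this value.*

Three comments are in order.

(i) Dependence between $T^*$ and $Z^*$, and censoring before age $a+b$, bring no gain.

(ii) Under the anchor, the optimal mechanism keeps the expected risk set constant until the remaining cumulative hazard is $\ln2$. After that age nobody enters.

(iii) If $\rho b\to0$, in particular on a fixed interval, then $K\to1$ and a classical scheme is optimal among all schemes. For a constant anchor $K=[2\sinh(\rho b/2)/(\rho b)]^2$, which grows exponentially in $\rho b$.

Are the restrictions on $b$ artifacts of the proofs? The estimator $\check h=h_0$ ignores the data and has MISE at most $b\rho^2$. The next result shows when this order can be improved.

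**Theorem 3** *Let $0<\gamma<1<\Gamma$ be constants. The radius $\rho$ need not vanish.*

*(i) The infimum of $\mathcal R$ over classical schemes is $o(b\rho^2)$ if $b\le\gamma\ln(n)/\rho$. It is at least $cb\rho^2$ for large $n$ if $b\ge\Gamma\ln(n)/\rho$.*

*(ii) The infimum of $\mathcal R$ over all schemes is $o(b\rho^2)$ if $b\le n^\gamma$. It is at least $cb\rho^2$ for large $n$ if $b\ge n\rho^2$.*

For a constant $\rho$, these are statements about uniform consistency in MISE per unit length. For $\rho=1/\ln n$, the best classical scheme breaks down at $b=\ln^2n$, while general schemes reach $n^\gamma$ for every $\gamma<1$.

So far only enrolled subjects have been counted. If survivors must be found by screening, the rejected triplets matter too. The trade-off can again be found exactly.

**Theorem 4** *Let $b$, $h_0$ and $p_*\in(0,1]$ be fixed, and let $\rho\to0$. Consider the schemes whose expected number of hidden triplets is at most $n/(p_*G_0(a))$ for every hazard $h_0+q$ with $|q|\le\rho$ and $q=0$ off $\mathcal I$. Let $s_*\ge0$ solve $(1+s_*)e^{-s_*}=p_*$, and set $\sigma:=\min(s,s_*)$. Then over these schemes*

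$$\inf\mathcal R=\Psi\big((1+\sigma)(\sigma-1+e^{H-\sigma})/n\big)(1+o(1)).$$

### 3.2 Sharp minimax data-driven estimation

Mechanism (4) uses the anchor. We now attain the bound of Theorem 1 knowing only $n$ and $\mathcal I$.

To *run $m$ places with a given number of spares* means the following. Enroll $m$ subjects at age $a$. Whenever a subject fails at an age $t<a+b$ and a spare remains, enroll a new subject with $T^*=t$. Spares are used in the order of ages, and everybody is censored at $a+b$. Each entry age is determined by the records of the subjects enrolled before, so this fits the model of Sect. 2.

This is life testing with replacement (Epstein and Sobel 1955), with the replacement having the age of the failed unit. It is also the minimal repair of Barlow and Hunter (1960).

The *replacement scheme* has two stages.

1. Run $k_0:=\lceil\epsilon_nn/b\rceil$ places with $\lfloor n/2\rfloor$ spares, and let $N_0$ be the number of spares used. Set $\hat s:=((1+\epsilon_n)N_0/k_0-\ln2)_+$ and $n':=n-k_0-N_0$.
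2. Run $m:=\lfloor n'/(1+\hat s)\rfloor$ places with $n'-m$ spares.

At most $n$ subjects are needed, and only the second stage is used for estimation.

Let $N$ be the counting measure of the observed failures in $\mathcal I$. As in Efromovich and Chu (2018), Fourier coefficients are estimated by $\hat\theta_j:=\int\varphi_jR^{-1}dN$. Split the nonnegative integers into consecutive blocks, where the block $B$ starting at $j_B$ has length $L_B:=\lfloor\epsilon_nj_B\rfloor+1$. Set

$$S_B:=\sum_{j\in B}\int\frac{\varphi_j^2}{R^2}\,dN,\qquad t_B:=\frac{\epsilon_nL_B}{b}\int_{\mathcal I}\frac{dx}{\max(R(x),1)},$$

$$\hat h:=\sum_{B:\,j_B<n}\Big(1-\frac{S_B+t_B}{\sum_{j\in B}\hat\theta_j^2}\Big)_+\sum_{j\in B}\hat\theta_j\varphi_j. \tag{5}$$

This is a penalized blockwise Stein rule in the sense of Cavalier and Tsybakov (2001). Since it must also estimate the anchor, we assume that for some $\beta>0$

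$$\sum_j(\pi j/b)^{2\alpha+\beta}\langle h_0,\varphi_j\rangle^2\le Cb. \tag{6}$$

For fixed $b$ and $h_0$, this is condition (23) of Efromovich and Chu.

**Theorem 5** *Let the assumptions of Theorem 1 and (6) hold. Then, under the replacement scheme,*

$$\sup_{h\in\mathcal S}\mathbb E_h\int_{\mathcal I}(\hat h-h)^2\le\Psi(D(H)/n)(1+o(1)).$$

Sequential recruitment is essential for this result, even when $H$ is known.

**Theorem 6** *Fix $b$, $H$ and $\varepsilon>0$, and let $\rho\to0$. For every sequence of nonsequential schemes there is a fixed anchor, satisfying (3), (6) and $\int_{\mathcal I}h_0=H$, such that*

$$\limsup_{n\to\infty}\frac{\mathcal R}{\Psi((e^H-1)/n)}\ge1-\varepsilon.$$

Enrolling everybody at age $a$ is mechanism (4) with $\sigma=0$, and it attains $e^H-1$ for every anchor. So, in the worst case over the shape of the anchor, $e^H-1$ is the exact nonsequential value and $D(H)$ is the exact sequential value.

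## 4 Numerical examples

For a given MISE, the required sample size is asymptotically proportional to $bd$. The table evaluates the formulas of Sect. 3.

| Surviving fraction $e^{-H}$ | Cohort enrolled at $a$ | Best scheme | Best scheme with $p_*=1/2$ |
|---|---|---|---|
| 1/2 | 1 | 1 | 1 |
| 1/10 | 9 | 6.8 | 6.8 |
| 1/100 | 99 | 24.1 | 51.8 |
| 1/1000 | 999 | 52.1 | 501.8 |

If the interval ends at the 99th percentile of the residual lifetime, optimal truncation saves three quarters of the subjects. For a constant anchor with $\rho=1/\ln n$ and $b=5\ln n$ we have $K\approx5.86$. The best classical scheme then needs almost six times as many subjects as the replacement scheme.

The last column shows the scope of these gains. When the screening constraint is active, the value in Theorem 4 equals $p_*e^H+s_*^2-1$, which is again exponential in $H$. Quadratic growth therefore requires cheap access to survivors of a given age, as with a registry or with minimal repair.

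## 5 Proofs

In the lower bounds we consider an arbitrary sequence of schemes of the relevant type, and we may assume that $Z^*=\infty$. Indeed, replace each mechanism by the conditional law of $T^*$ given $T^*\le Z^*$, and observe the uncensored pair $(T,X)$. The original observation is reproduced by drawing $Z$ from the law of $Z^*$ given $T^*=T$ and $T^*\le Z^*$, which does not involve $h$. This reduction preserves classical and nonsequential schemes, and it does not increase the expected number of hidden triplets.

After the reduction, the likelihood is proportional to $\prod_lh(X_l)G_h(X_l)/p_l(h)$, where $p_l(h):=\int G_h\,d\mu_l$. Also

$$r_h(x):=\mathbb E_hR(x)=\mathbb E_h\sum_lI(T_l<x)\frac{G_h(x)}{G_h(T_l)},\qquad\int_{\mathcal I}hr_h\le n. \tag{7}$$

The last integral is the expected number of failures in $\mathcal I$. For a classical scheme $r_h=ng_h$, where

$$g_h(x):=\mu([0,x))\,G_h(x)/p(h)\le1. \tag{8}$$

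**Lemma 1** *Let $c_0/2\le h\le2/c_0$ on $\mathcal I$. Let a bounded function $e$ with $\int e=0$ vanish outside a subinterval of $\mathcal I$ of length $\ell\le1$. Then the Fisher information in the family $h+\theta e$ at $\theta=0$ is at most $(1+C\ell)\int e^2r_h/h$.*

*Proof* Set $\bar e(t):=\int_0^te$. The score is $\sum_l(A_l-A_l')$, where

$$A_l:=\frac{e(X_l)}{h(X_l)}-\int_{T_l}^{X_l}e,\qquad A_l':=\bar e(T_l)-\mathbb E_h\{\bar e(T_l)\mid\text{past}\}.$$

Given the past and $T_l=t$, the variable $A_l$ has mean zero and variance $w(t):=G_h(t)^{-1}\int_t^\infty e^2G_h/h$. Hence all the terms $A_l$, $A'_l$ are uncorrelated.

The function $\bar e$ vanishes outside the subinterval. Inside it,

$$\bar e(t)^2=\Big(\int_t^\infty e\Big)^2\le\ell\int_t^\infty e^2\le C\ell\,w(t).$$

Finally, $\mathbb E_h\sum_lw(T_l)=\int e^2r_h/h$ by (7). □

We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose the coordinates of a parameter are independent under the prior, and one of them has a smooth compactly supported density with Fisher information $I_0$. Let $\bar I$ be the prior mean of the Fisher information of the data for this coordinate. If a linear functional $\kappa$ has coefficient $z$ at this coordinate, then every estimator satisfies

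$$\mathbb E(\hat\kappa-\kappa)^2\ge z^2/(\bar I+I_0). \tag{9}$$

The required regularity holds below because, for each $n$, the likelihood ratios are smooth in the parameter with bounded derivatives.

For $V>0$ put

$$W:=\Big[\frac{\pi(\alpha+1)(2\alpha+1)bQ}{\alpha V}\Big]^{1/(2\alpha+1)},\qquad\text{so that}\qquad\Psi(V)=\frac{\alpha WV}{\pi(\alpha+1)}. \tag{10}$$

Write $h_\tau:=h_0+\tau I(x\in\mathcal I)$. For $|\tau|\le(1-\epsilon_n^2)\rho$ define

$$\mathcal N_\tau:=\Big\{h_\tau+q:\ q=0\text{ off }\mathcal I,\ \ |q|\le\epsilon_n^2\rho,\ \ \sup_x\Big|\int_a^xq\Big|\le\epsilon_n\Big\}.$$

On $\mathcal N_\tau$ we have $|h-h_0|\le\rho$. Moreover, $h/h_\tau$ (on $\mathcal I$) and $G_h/G_{h_\tau}$ tend to one uniformly.

The next lemma is a version of the bound of Pinsker (1980), with a localized prior as in Golubev and Nussbaum (1990). Its hypothesis is linear in $r_h$, which makes it applicable to sequential schemes.

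**Lemma 2** *Take disjoint subintervals of $\mathcal I$, called sections, of length at least $c$. Let $v$ vanish outside the sections, and let $\ln v$ be Lipschitz with constant $C$ on each of them. Set $V:=\int v$. Suppose that $W\sup v\le n^{-c}$ and*

$$\sup_{h\in\mathcal N_\tau}\int v^2r_h/h\le V(1+o(1)). \tag{11}$$

*Then $\mathcal R\ge\Psi(V)(1+o(1))$.*

*Proof* Since $V/b\le\sup v$, the assumptions imply $W\to\infty$. They also imply $\sup v\le CV$. Fix a small $\varepsilon>0$ and a smooth function $0\le\chi\le1$ with compact support in $(0,1)$ and $\int\chi\ge1-\varepsilon$. Then fix a large integer $k$.

*The prior.* For $\varepsilon k\le j<k$ let $\psi_{j1}(y)=\sqrt2\cos(2\pi jy)$, $\psi_{j2}(y)=\sqrt2\sin(2\pi jy)$, and

$$e_{j1}:=\frac{(\chi\psi_{j2})'}{2\pi j},\qquad e_{j2}:=-\frac{(\chi\psi_{j1})'}{2\pi j}.$$

These functions integrate to zero, and $e_{j\nu}=\chi\psi_{j\nu}+O(1/j)$. For large $k$,

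$$e_{j1}^2+e_{j2}^2\le2(1+\varepsilon),\qquad\int e_{j\nu}\psi_{j\nu}\ge1-2\varepsilon,\qquad\int(e_{j\nu}^{(\alpha)})^2\le(1+\varepsilon)(2\pi j)^{2\alpha}. \tag{12}$$

Pack each section with as many disjoint cells $(x_i,x_i+\ell)$ as possible, where $\ell:=2\pi k/((1-\varepsilon)W)\to0$. Let $v_i$ be the infimum of $v$ on the $i$th cell. Then $V(1+o(1))\le\ell\sum_iv_i\le V$.

Put $\lambda_j:=1-(j/k)^\alpha$ and $h:=h_\tau+q$, where

$$q(x):=\sum_{i,j,\nu}\theta_{ij\nu}\,\ell^{-1/2}e_{j\nu}\Big(\frac{x-x_i}{\ell}\Big),\qquad\theta_{ij\nu}:=\Big(\frac{v_i\lambda_j}{1-\lambda_j}\Big)^{1/2}\zeta_{ij\nu}.$$

The $\zeta_{ij\nu}$ are independent, with a common smooth compactly supported density that has mean zero, variance one and Fisher information at most $1+\varepsilon$. We have $q^2\le CW\sup v\le Cn^{-c}$, and $q$ integrates to zero over each cell. Hence $h\in\mathcal N_\tau$ for large $n$.

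The Sobolev sum of $h-h_0$ equals $\int(q^{(\alpha)})^2$. By (12) and (10), for large $k$ its mean is at most

$$2(1+\varepsilon)\frac V\ell\sum_j\Big(\frac{2\pi j}{\ell}\Big)^{2\alpha}\Big[\Big(\frac kj\Big)^\alpha-1\Big]\le(1+\varepsilon)^2(1-\varepsilon)^{2\alpha+1}bQ\le(1-\varepsilon)bQ.$$

The cells contribute independent nonnegative terms, each at most $Cv_iW^{2\alpha}\le Cb/W$. The variance is therefore $O(b^2/W)$, and $\mathbb P(h\notin\mathcal S)\to0$.

*The Bayes risk.* Let $\kappa_{ij\nu}$ be the coefficients of $q$ with respect to the orthonormal functions $\ell^{-1/2}\psi_{j\nu}((x-x_i)/\ell)$ on the cells. By the Bessel inequality, the integrated squared error dominates the sum of squared errors for these coefficients.

Since $|\kappa_{ij\nu}|\le Cv_i^{1/2}$, we may clip their estimators to the same range. The sum of squared errors is then at most $C\sum_i v_i\le C\Psi(V)$. Consequently, $\mathcal R$ is at least the Bayes risk for the $\kappa_{ij\nu}$ minus $o(\Psi(V))$.

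Let $I_{ij\nu}$ be the prior mean of $\ell^{-1}\int e_{j\nu}^2((x-x_i)/\ell)\,r_h(x)h(x)^{-1}dx$. Apply (9), Lemma 1, and the inequality $1/y\ge2z-z^2y$ with $z=\lambda_jv_i$. This gives

$$\frac{1+\varepsilon}{(1-2\varepsilon)^2}\,\mathbb E(\hat\kappa_{ij\nu}-\kappa_{ij\nu})^2\ge\Big[I_{ij\nu}+\frac{1-\lambda_j}{\lambda_jv_i}\Big]^{-1}\ge v_i(\lambda_j+\lambda_j^2)-\lambda_j^2v_i^2I_{ij\nu}.$$

By (11) and (12), $\sum_{i,\nu}v_i^2I_{ij\nu}\le2(1+\varepsilon+o(1))V/\ell$. The right sides therefore sum to at least

$$\frac{2V}{\ell}\sum_j\big(\lambda_j-\varepsilon\lambda_j^2-o(1)\big)=(1-O(\varepsilon))\frac{\alpha WV}{\pi(\alpha+1)}.$$

It remains to let $\varepsilon\to0$. □

*Proof of the lower bounds in Theorems 1 and 4.* In Theorem 1 set $\sigma:=s$. Define

$$\omega:=\min(1,e^{\sigma-u}),\qquad A:=\int_{\mathcal I}\frac{h_0}{\omega}=\sigma-1+e^{H-\sigma},\qquad v:=\frac{(1+\sigma)h_0}{n\omega}.$$

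We apply Lemma 2 with the single section $\mathcal I$ and $\tau=0$. Here $V=(1+\sigma)A/n$ and $v\asymp b/n$, so $W\sup v\asymp(b/n)^{2\alpha/(2\alpha+1)}$ is polynomially small. By (7), uniformly on $\mathcal N_0$,

$$\int\frac{v^2r_h}{h}=(1+o(1))\frac{(1+\sigma)^2}{n^2}\,\mathbb E_h\sum_l\Phi(T_l),\qquad\Phi(t):=\int_{\mathcal I}I(x>t)\frac{h_0(x)G_0(x)}{\omega^2(x)G_0(t)}\,dx.$$

Thus (11) follows from

$$\mathbb E_h\sum_l\Phi(T_l)\le(1+o(1))\frac{nA}{1+\sigma}. \tag{13}$$

The function $\Phi$ plays the role of the variance function in the equivalence theorem of Kiefer and Wolfowitz (1960). For $t\in\mathcal I$ and $z:=e^{u(t)-\sigma}$, integration in the variable $u$ gives

$$\Phi(t)=1+(e^{H-\sigma}-2)z-(z-1)_+^2.$$

Also $\Phi(t)=\Phi(a)G_0(a)/G_0(t)$ for $t<a$, and $\Phi(t)=0$ for $t>a+b$. There are three cases.

If $\sigma=H-\ln2$, then $\Phi\le1=A/(1+\sigma)$.

If $H<\ln2$, then $\sigma=0$ and $z\ge1$. On $\mathcal I$ we have $\Phi=z(e^H-z)\le e^H-1=A$, and so $\Phi\le A$ everywhere.

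If $\sigma=s_*<s$, then $e^{H-\sigma}>2$, and for all $t$

$$\Phi(t)\le1+(e^{H-\sigma}-2)e^{-\sigma}G_0(a)/G_0(t).$$

Now $\mathbb E_h\{1/G_h(T_l)\mid\text{past}\}\le1/p_l(h)$, and $1/p_l(h)$ is the conditional mean number of hidden triplets spent on the $l$th subject. The constraint of Theorem 4 yields

$$\mathbb E_h\sum_l\frac{G_0(a)}{G_0(T_l)}\le(1+o(1))\frac{ne^\sigma}{1+\sigma}.$$

Since $1+(e^{H-\sigma}-2)/(1+\sigma)=A/(1+\sigma)$, inequality (13) holds in this case too. □

*Proof of the lower bound in Theorem 2.* Note that $b\le(\ln n)^C$. Passing to subsequences, we may assume that $b$ is bounded or that $b\to\infty$. In the first case $K\to1$ and Theorem 1 applies. Let $b\to\infty$, so that $D(H)=H^2(1+o(1))$.

Split $\mathcal I$ into $\lceil b\rceil$ equal sections with midpoints $y_i$, and let $H_i$ be the integral of $h_0$ over the $i$th section. Put $\tau:=(1-\epsilon_n^2)\rho$. Let $g_i^0$ and $g_i^\pm$ be the $h_0$-weighted averages of $g_{h_0}$ and $g_{h_{\pm\tau}}$ over that section. Since $\rho\to0$ and $(\rho-\tau)b\to0$, relations (8) and (7) give

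$$g_i^\pm=c_\pm\,g_i^0\,e^{\mp\rho y_i}(1+o(1)),\qquad\sum_iH_ig_i^\pm\le1+o(1),$$

uniformly in $i$, with factors $c_\pm$ that do not depend on $i$. If all $g_i^0$ are positive, it follows that

$$\sum_i\frac{H_i}{g_i^\pm}\ge(1+o(1))\sum_{i,j}H_iH_j\frac{g_j^0}{g_i^0}\,e^{\pm\rho(y_i-y_j)}.$$

Average over the two signs and use $g_j^0/g_i^0+g_i^0/g_j^0\ge2$. For at least one sign we obtain $\sum_iH_i/g_i^\pm\ge KH^2(1+o(1))$. This is trivially true if some $g_i^0=0$.

For that sign choose numbers $0<w_i\le1/(ng_i^\pm)$ with $V:=\sum_iH_iw_i=KH^2n^{-1}(1+o(1))$. Let $v:=w_ih_0$ on the $i$th section. Then $\sup v\le CV\le Cb^2n^{\gamma-1}$, so $W\sup v\le n^{-c}$. By (8), uniformly on $\mathcal N_{\pm\tau}$,

$$\int v^2r_h/h=(1+o(1))\sum_iH_iw_i^2\,ng_i^\pm\le(1+o(1))V.$$

Lemma 2 completes the proof. □

*Proof of the lower bounds in Theorem 3.* In both cases $b\to\infty$. Fix a smooth function $e$ with compact support in $(0,1)$, $\int e=0$ and $\int e^2=1$. Given $m$ disjoint unit cells $(x_i,x_i+1)\subset\mathcal I$ and $|\tau|\le(1-\varepsilon)\rho$, use the prior

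$$h(x)=h_\tau(x)+c\rho\sum_i\zeta_i\,e(x-x_i),$$

with $\zeta_i$ as in Lemma 2. For a small constant $c$ it is supported on $\mathcal S$. Let $\bar r$ bound the average of $r_h$ over the cells for all these $h$. Then (9), Lemma 1 and the Jensen inequality give

$$\mathcal R\ge cm/(\bar r+\rho^{-2}). \tag{14}$$

For (ii), take $\tau=0$ and $m=\lfloor b\rfloor$. By (7), $\bar r\le Cn/b\le C\rho^{-2}$, and (14) gives the claim.

For (i), choose $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(1-2\varepsilon)\Gamma\ge1$, and put $\tau:=(1-\varepsilon)\rho$. Let $y$ belong to the initial piece of $\mathcal I$ of length $\varepsilon b$, and $x$ to the final piece of the same length. By (8),

$$g_{h_\tau}(x)\,g_{h_{-\tau}}(y)=g_{h_\tau}(y)\,g_{h_{-\tau}}(x)\,e^{-2\tau(x-y)}\le n^{-2}.$$

Hence either $g_{h_\tau}\le1/n$ on the whole final piece, or $g_{h_{-\tau}}\le1/n$ on the whole initial piece. Place $m=\lfloor\varepsilon b\rfloor$ cells in that piece and center the prior at the corresponding hazard. The perturbation changes $G_h$, and therefore $g_h$, by a bounded factor. Thus $\bar r\le C$, and (14) applies. □

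*Proof of Theorem 6.* Fix a small $\delta>0$. Let $\nu_n$ be the average of the laws of $T_1,\dots,T_n$ under the constant hazard $\delta/b$. Along a subsequence, the restrictions of $\nu_n$ to $\mathcal I$ converge weakly. Hence there is a nondegenerate interval $\mathcal J=[x_0,x_1]$ in the interior of $\mathcal I$ such that $\nu_n(\mathcal J)\le\delta$ eventually along this subsequence.

Let $h_0$ be $\delta/b$ plus a smooth nonnegative function supported on $\mathcal J$ with integral $H-\delta$. This anchor satisfies (3) and (6).

The law of $T_l$ is proportional to $G_h\,d\mu_l$, and $\mu_l$ is nonrandom. So for $h\in\mathcal N_0$ the expected number of entries in $\mathcal J$ is at most $2e^H\delta n$. By (7), for $x\in\mathcal J$ and large $n$ in the subsequence,

$$\frac{r_h(x)}n\le\frac{G_h(x)}{G_h(x_0)}+2e^H\delta\le(1+3e^{2H}\delta)\frac{G_0(x)}{G_0(x_0)}.$$

Therefore $v:=h_0G_0(x_0)/[n(1+3e^{2H}\delta)G_0]$, on the single section $\mathcal J$, satisfies (11). Its integral is at least $(e^{H-\delta}-1)/[n(1+3e^{2H}\delta)]$. Apply Lemma 2 and take $\delta$ sufficiently small. □

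We turn to the upper bounds. The *dealer version* of (5) applies the same rule to $\hat\theta_j-\langle h_0,\varphi_j\rangle$ and adds $h_0$ to the result.

Consider a classical scheme, or the second stage of the replacement scheme given the first. Each subject at risk fails at rate $h$. Thus $dM:=dN-hR\,dx$ defines a martingale in age, with predictable variation $\int hR\,dx$ (Andersen et al. 1993, Chaps. II and III).

**Lemma 3** *Consider either of these schemes, and let $cb^2/n\le V\le bn^{-c}$. Suppose that for each $h\in\mathcal S$ there is a nonrandom function $v$ with $\int v\le V$, $\ b\sup v\le(\ln n)^C\int v$, and*

$$\mathbb P_h\big(cv\le h/R\le v\ \text{ on }(a,a+b]\big)\ge1-n^{-5}. \tag{15}$$

*Then the maximal MISE of the dealer version of (5) is at most $\Psi(V)(1+o(1))$. Under (6) the same holds for (5) itself.*

*Proof* Let $\theta_j$ be the coefficients of $h$, or of $h-h_0$ for the dealer version. Put

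$$\bar v:=\sup v,\qquad U:=I(h\le vR)/R,\qquad\xi_j:=\int\varphi_jU\,dM,$$

with $U=0$ where $R=0$. The process $U$ is predictable and $U^2hR\le v$.

On the event in (15), the coefficients entering the rule are $y_j:=\theta_j+\xi_j$. On the same event $S_B=\sum_{j\in B}\int\varphi_j^2U^2dN$ and $t_B\asymp\epsilon_nL_Bb^{-1}\int v$. Off this event the loss is $O(n^3)$, which contributes $O(n^{-2})=o(\Psi(V))$. We may therefore redefine these quantities off the event so that the three relations always hold.

*One block.* Drop the index $B$, and set $\Xi:=\|\xi\|^2-S$ and $\Pi(x,x'):=\sum_{j\in B}\varphi_j(x)\varphi_j(x')$. Integration by parts gives

$$\Xi=2\int\Big[\int_{x'<x}\Pi(x,x')U(x')\,dM(x')\Big]U(x)\,dM(x).$$

Hence $\mathbb E\Xi=0$. Two applications of the martingale isometry yield $\mathbb E\Xi^2\le2\bar v^2\iint\Pi^2=2L\bar v^2$.

The weight $\hat\lambda$ used in (5) minimizes $(1-\lambda)^2\|y\|^2+2\lambda(S+t)$ over $\lambda\in[0,1]$. Up to a term free of $\lambda$, the loss $\|\lambda y-\theta\|^2$ equals $(1-\lambda)^2\|y\|^2+2\lambda\langle\xi,y\rangle$. So for any nonrandom $\lambda\in[0,1]$,

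$$\|\hat\lambda y-\theta\|^2\le\|\lambda y-\theta\|^2+2(\hat\lambda-\lambda)(\Xi-t+\langle\xi,\theta\rangle).$$

Define $\Omega:=(1-\lambda)^2\|\theta\|^2+\lambda^2\mathbb E\|\xi\|^2+2\lambda\mathbb Et$. Taking expectations, we get

$$\mathbb E\|\hat\lambda y-\theta\|^2\le\Omega+2\mathbb E(\Xi-t)_++2\mathbb E\{(1-\hat\lambda)|\langle\xi,\theta\rangle|\}.$$

Since $(\Xi-t)_+\le\Xi^2/(4t)$, the second term is at most $(\ln n)^CV/b$.

For the third term, note that $(1-\hat\lambda)\|y\|\le(S+t)^{1/2}$. Hence

$$(1-\hat\lambda)\|\theta\|\le\min\big(\|\theta\|,\ (S+t)^{1/2}+\|\xi\|\big).$$

Considering $\lambda\le1/2$ and $\lambda>1/2$ separately shows that the right side has second moment at most $16\Omega$. Also $\mathbb E\langle\xi,\theta\rangle^2\le\bar v\|\theta\|^2$. By the Cauchy–Schwarz inequality, the third term is at most $8(\bar v\Omega)^{1/2}$. Altogether,

$$\mathbb E\|\hat\lambda y-\theta\|^2\le(1+\epsilon_n)\Omega+(\ln n)^CV/b. \tag{16}$$

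*Summation.* There are $O(\ln^2n)$ blocks and $W\ge n^c$. So the last terms in (16) sum to $o(WV)$.

Put $J:=bW/\pi$, and note that $J\to\infty$ and $J=o(n)$. For $j\in B$ choose $\lambda_j:=1$ if $j_B\le\epsilon_nJ$, and $\lambda_j:=(1-(j_B/J)^\alpha)_+$ otherwise. Then $1-\lambda_j\le(j/J)^\alpha I(j>\epsilon_nJ)$. Including the coefficients that are not estimated, we obtain

$$\sum_j(1-\lambda_j)^2\theta_j^2\le W^{-2\alpha}\sum_{j>\epsilon_nJ}(\pi j/b)^{2\alpha}\theta_j^2\le W^{-2\alpha}bQ(1+o(1)).$$

For (5) itself, the last step uses the Minkowski inequality and (6), by which the corresponding sum for the anchor is at most $Cb(\epsilon_nW)^{-\beta}$.

Next,

$$b\sum_j\lambda_j^2\varphi_j^2(x)=\sum_j\lambda_j^2+\sum_{j\ge1}\lambda_j^2\cos\frac{2\pi j(x-a)}b.$$

The weights are nonincreasing. By Abel summation, the last sum is at most $\min(2n,1/\sin(\pi(x-a)/b))$ in absolute value. Since $\mathbb E\xi_j^2\le\int\varphi_j^2v$, and $j_B\ge j/(1+\epsilon_n)$ for $j\in B$,

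$$\sum_j\lambda_j^2\,\mathbb E\xi_j^2\le\frac Vb\sum_j\lambda_j^2+C\bar v\ln n\le\frac{2\alpha^2WV(1+o(1))}{\pi(\alpha+1)(2\alpha+1)}.$$

The terms $2\lambda\mathbb Et$ sum to $O(\epsilon_nWV)$. Finally, $W^{-2\alpha}bQ=\alpha WV/[\pi(\alpha+1)(2\alpha+1)]$ by (10). The bias and variance terms therefore add up to $\Psi(V)(1+o(1))$. □

*Proof of the upper bounds in Theorems 2, 3(i) and 4.* Use mechanism (4), with $\sigma=s$ for Theorems 2 and 3. In all three theorems $b\le(\ln n)^C$, and $\omega=\min(1,e^{\sigma-u})$ is bounded away from zero. For $h=h_0+q$ put $\Lambda(x):=\int_a^xq$. A direct calculation gives, on $(a,a+b]$,

$$p(h)=G_0(a)e^{-\sigma}P_h,\qquad g_h=\frac{\omega e^{-\Lambda}}{P_h},\qquad P_h:=1+\int_{\mathcal I}I(u\le\sigma)h_0e^{-\Lambda}.$$

In particular, $ng_h\ge cne^{-\rho b}/b\ge n^c$.

Split $(a,a+b]$ into $n$ equal intervals $(x',x'']$. On each of them $R$ lies between $\sum_lI(T_l\le x',Y_l\ge x'')$ and $\sum_lI(T_l\le x'',Y_l\ge x')$. These are binomial variables with means $ng_h(1+O(b/n))$, because the logarithms of $G_h$ and of the distribution function in (4) are Lipschitz on $\mathcal I$.

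The Chernoff bound now shows that $R=ng_h(1+O(\epsilon_n))$ uniformly, with probability at least $1-n^{-5}$. Thus (15) holds with $v:=(1+C\epsilon_n)h/(ng_h)$. Since $\ln g_h$ is Lipschitz, $\sup v\le C\int v$. Moreover,

$$n\int v\le(1+C\epsilon_n+C\rho)\,P_h\int_{\mathcal I}\frac{h_0e^{\Lambda}}{\omega}. \tag{17}$$

The right side is at most $Cb^2e^{\rho b}$. Lemma 3 with $V=Cb^2n^{\gamma-1}$ gives $\mathcal R\le bn^{-c}=o(b\rho^2)$, which proves the upper bound in Theorem 3(i).

Now let $\rho\to0$. If $b$ is bounded, then $\Lambda\to0$ uniformly, and the right side of (17) is $(1+\sigma)(\sigma-1+e^{H-\sigma})(1+o(1))$. This proves Theorem 2 for bounded $b$.

It also proves Theorem 4. If $\sigma=0$, then $p(h)=G_0(a)$ and the constraint holds. If $\sigma>0$, use (4) with a fixed level $\sigma'<\sigma$. Then $p(h)/G_0(a)\to(1+\sigma')e^{-\sigma'}>p_*$ uniformly, so the constraint holds for large $n$. It remains to let $\sigma'\uparrow\sigma$.

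Finally, let $b\to\infty$. Since $|\Lambda'|\le\rho\to0$, we have $\sup e^{\pm\Lambda}=o(\int_{\mathcal I}e^{\pm\Lambda})$ uniformly over $\mathcal S$. Hence the summand $1=e^{-\Lambda(a)}$ in $P_h$ is negligible. So is the contribution of the set $\{x\in\mathcal I:u(x)>s\}$, which has bounded length. The right side of (17) is therefore at most $1+o(1)$ times

$$\int_{\mathcal I} h_0e^{-\Lambda}\int_{\mathcal I} h_0e^{\Lambda}=\iint h_0(x)h_0(y)\cosh(\Lambda(x)-\Lambda(y))\,dx\,dy\le KH^2.$$

Lemma 3 completes the proof of Theorem 2. □

*Proof of Theorem 5 and of the upper bounds in Theorems 1 and 3(ii).* Fix $h\in\mathcal S$. Set $u_h(x):=\int_a^xh$, $H_h:=u_h(a+b)$ and $s_h:=(H_h-\ln2)_+$. While spares last, the failures at each place form a Poisson process with intensity $h$. Each of the three events below fails with probability at most $\exp(-n^c)$.

First, $N_0$ is a Poisson variable with mean $k_0H_h\asymp\epsilon_nn$, capped at $\lfloor n/2\rfloor$. By the Chernoff bound, $|N_0/(k_0H_h)-1|\le\epsilon_n/4$. On this event

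$$m=\frac{n(1+O(\epsilon_n))}{1+s_h}\asymp\frac nb,\qquad\text{and}\qquad\hat s\ge s_h+\epsilon_nH_h/2\quad\text{if }s_h>0.$$

Second, the spares of the second stage last until the age at which $u_h=s_h$. This is trivial if $s_h=0$. Otherwise the number of spares needed is Poisson with mean $ms_h$. The number available is at least $m\hat s\ge ms_h+\epsilon_nmH_h/2$, where $mH_h\asymp n$, and the Chernoff bound applies again.

Third, consider the $m$ subjects at risk at that age. On the scale $u_h$, their residual lifetimes are independent standard exponential variables. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), their empirical survivor function is uniformly within $\epsilon_n$ of the true one, except with probability $2\exp(-2m\epsilon_n^2)$.

Put $\omega_h:=\min(1,e^{s_h-u_h})$, which is at least $1/2$ on $\mathcal I$. On the intersection of the three events,

$$(1-2\epsilon_n)\,m\,\omega_h\le R\le m\quad\text{on }(a,a+b].$$

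Thus (15) holds with $v:=(1+C\epsilon_n)(1+s_h)h/(n\omega_h)\asymp b/n$, and

$$\int v=(1+C\epsilon_n)D(H_h)/n\le(1+C\epsilon_n)D(H+\rho b)/n=:V.$$

Since $V\asymp b^2/n$, Lemma 3 gives $\mathcal R\le bn^{-c}=o(b\rho^2)$. This proves the upper bound in Theorem 3(ii). If $\rho\to0$, then $D(H+\rho b)=D(H)(1+o(1))$. The two assertions of Lemma 3 then give the upper bound in Theorem 1 and Theorem 5, respectively. □

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., Keiding, N. (1993). *Statistical models based on counting processes*. New York: Springer.

Barlow, R., Hunter, L. (1960). Optimum preventive maintenance policies. *Operations Research*, *8*, 90–100.

Cavalier, L., Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, *10*, 247–282.

Efromovich, S. (2004). Density estimation for biased data. *Annals of Statistics*, *32*, 1137–1161.

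Efromovich, S. (2007). Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Analysis*, *26*, 3–25.

Efromovich, S. (2016). Minimax theory of nonparametric hazard rate estimation: Efficiency and adaptation. *Annals of the Institute of Statistical Mathematics*, *68*, 25–75.

Efromovich, S., Chu, J. (2018). Hazard rate estimation for left truncated and right censored data. *Annals of the Institute of Statistical Mathematics*, *70*, 889–917.

Epstein, B., Sobel, M. (1955). Sequential life tests in the exponential case. *Annals of Mathematical Statistics*, *26*, 82–93.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

Golubev, G. K., Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Annals of Statistics*, *18*, 758–778.

Hartman, N. (2024). Optimal survival analyses with prevalent and incident patients. *Lifetime Data Analysis*, doi:10.1007/s10985-024-09639-6. arXiv:2403.15302.

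Jewell, N. P., van der Laan, M. J., Shiboski, S. (2006). Choice of monitoring mechanism for optimal nonparametric functional estimation for binary data. *International Journal of Biostatistics*, *2*(1), Article 7.

Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, *12*, 363–366.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, *18*, 1269–1283.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 120–133.
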